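# Rates and Limit Laws of the SAA Optimal Value of a Two Stage Problem with Fully Random Quadratic Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample average approximation (SAA) of a two stage program with a compact convex first stage and a convex quadratic second stage whose data are all random and may be dependent. We assume that the optimal value is finite and that the recourse cost has a square integrable lower bound. The second stage may be infeasible, and its cost may have heavy upper tails. For each $0<\alpha\le 1/2$, a deterministic modulus decides whether the error of the SAA optimal value is $O_p(N^{-\alpha})$. When the error is $O_p(N^{-1/2})$, every limit law at this scale is that of $\min\{V(x)-T(x)\}$ over the solution set. Here $V$ is the usual Gaussian process and $T\ge0$ is a random concave function independent of $V$.

We also compute the limit when the Hessian is positive definite and the $l\times m$ recourse matrix has a positive continuous density, under moment, decay and nondegeneracy conditions. The limit process is $3/2$-stable at rate $N^{1/3}$ if $m-l=2$, Gaussian at rate $(N/\log N)^{1/2}$ if $m-l=3$, and Gaussian at rate $N^{1/2}$ if $m-l\ge4$.

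**Key words:** two stage program, quadratic recourse, SAA estimator, induced constraints, rate of convergence, stable law.

## 1 Introduction

We are concerned with the two stage program

$$
\begin{aligned}
&\nu^*=\min_{x\in X}\mathbb E f(x,\xi),\qquad f(x,\xi)=g(x)+\theta(x,\xi),\\
&\theta(x,\xi)=\inf_{y\in\Re^m}\Big\{c^Ty+\tfrac12y^TGy:\ Ay+Bx\ge b\Big\},
\end{aligned}\tag{1.1}
$$

where $X\subset\Re^n$, $A\in\Re^{l\times m}$, and $\xi=(c,G,A,B,b)$ has law $P$. An infeasible second stage has value $+\infty$. Let $S^*$ be the solution set. For an i.i.d. sample $\xi^1,\dots,\xi^N$ we write $P_N\varphi=N^{-1}\sum_i\varphi(\xi^i)$. The SAA estimator of $\nu^*$ is

$$\widehat\nu_N=\min_{x\in X}P_Nf(x,\cdot).\tag{1.2}$$

Zhang, Zhang, Zhang and Duan (2016) [22] treated (1.1) with mutually independent $c,G,A,B,b$, assuming a Slater condition and compact second stage solution sets at the mean data. Their Theorem 4.2 gives an inf-sup of Gaussian variables as the limit at rate $N^{1/2}$. Their estimator, however, inserts the sample mean of $\xi$ into $\theta$, so that theorem has to be read as a statement about the mean value problem. For example, let $g=0$ and $\theta=\min\{y^2/2:y\ge b\}$ with $b$ standard normal. Their estimator then tends to $0$, whereas $\nu^*=1/4$. They close with three questions: to weaken the independence assumption, to find the rate of convergence of SAA for (1.1), and to find the asymptotic distribution of the estimator (1.2).

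For Lipschitz integrands with square integrable values and Lipschitz constant, Shapiro (1991) [19] proved

$$N^{1/2}(\widehat\nu_N-\nu^*)\xrightarrow{d}\min_{x\in S^*}V(x),\tag{1.3}$$

where $V$ is the centered Gaussian process with the covariances of $f(x,\xi)$. Krätschmer (2021) [12] replaced Lipschitz continuity by an entropy condition and a square integrable envelope. Nguyen, Westerhout and Guo (2026) [15] transferred weak limits of the objective process to the optimal value, and verified the hypotheses for definable classes with a square integrable envelope. These theorems need a finite recourse function on all of $X$.

Oliveira and Thompson [16] gave finite sample bounds under moment conditions. Without relatively complete recourse, Liu [13] and Chen and Luedtke [3] bounded the probability that an SAA solution has no feasible recourse. Pflug (1995) [17] gave conditions under which a program with a unique solution has a local limit program of normal shift, Wiener or Poisson type. Knight [11] found Poisson limits for linear programming estimators.

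We address the three questions of [22] for the estimator (1.2). In results (i) and (ii) below, the first stage is compact and convex, $G$ is positive semidefinite, $\nu^*$ is finite, and $\theta$ has a square integrable lower bound. No independence, Slater, Lipschitz or relatively complete recourse condition is imposed.

(i) Let $\omega(s)$ be the largest gain obtained by discarding scenarios with weights of $L^2$ norm at most $s$; see (2.1). For $0<\alpha\le1/2$, the error is $O_p(N^{-\alpha})$ if and only if $\omega(s)=O(s^{2\alpha})$ (Theorem 3.2).

(ii) Suppose the recourse cost has finite variance on $S^*$, which is automatic when the error is $O_p(N^{-1/2})$. Then every subsequential limit of $N^{1/2}(\widehat\nu_N-\nu^*)$ has the form
$$\min_{x\in S^*}\{V(x)-T(x)\},$$
with $T\ge0$ concave and independent of $V$ (Theorem 4.1). This covers the cases in which (1.3) is false, and it also determines when $T$ vanishes.

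(iii) Suppose $G$ is positive definite and $A$ has a positive continuous density, with the moment, decay and nondegeneracy conditions of Assumption 5.1. Then the rate and the type of the limit depend only on $m-l$ (Theorem 5.1). The rate is $N^{1/2}$ exactly when $m\ge l+4$.

Several ideas in the proofs are borrowed. Moduli over small neighborhoods of a distribution go back to Donoho and Liu [5]; see [6, 21] for their use in stochastic optimization. Compression by Helly's theorem is the basis of the scenario approach [2], and splitting a sample into blocks to remove a logarithm from compression bounds appears in [1]. Our independence argument follows the pattern of Hájek's convolution theorem [10]. Its simplest instance is the asymptotic independence of sums and maxima [4].

Section 2 collects properties of the recourse function. Section 3 treats the rate of convergence and Section 4 the limit laws. Section 5 deals with recourse matrices that have a density.

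## 2 Properties of the recourse function

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(P)$, and we set $0\cdot\infty=0$. The following assumptions are in force in Sections 2–4.

**Assumption 2.1.** *The set $X$ is nonempty, compact and convex, $g$ is continuous and convex, and $G$ is almost surely positive semidefinite.*

**Assumption 2.2.** *There is $\beta\in L^2(P)$ such that, almost surely, $\theta(x,\xi)\ge-\beta(\xi)$ for all $x\in X$. Moreover $\nu^*<\infty$.*

The lower bound holds if recourse costs are nonnegative. It also holds if $G$ is positive definite and $c^TG^{-1}c\in L^2(P)$.

We discard null sets of scenarios and complete all probability spaces. The infima and least-norm points used below are then measurable [18, Chapter 14].

**Lemma 2.1.** *The function $f$ is Borel, and $f(\cdot,\xi)$ is convex and lower semicontinuous on $X$. The set $S^*$ is nonempty, compact and convex.*

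*Proof.* The function $\theta$ is semialgebraic, hence Borel. Fix $\xi$. We may suppose that $\theta(\cdot,\xi)$ is finite somewhere on $X$. At such a point the quadratic program has a solution, by the Frank–Wolfe theorem, and hence a multiplier. So the constraints in the formula

$$\theta(x,\xi)=\sup\{\lambda^T(b-Bx)-\tfrac12y^TGy:\ c+Gy=A^T\lambda,\ \lambda\ge0\}$$

are consistent. The formula holds for every $x$: by quadratic programming duality if the second stage is feasible, and by Farkas' lemma otherwise. Thus $\theta(\cdot,\xi)$ is a supremum of affine functions. By Fatou's lemma $\mathbb Ef(\cdot,\xi)$ is lower semicontinuous, and the claim about $S^*$ follows. □

Sections 2–4 use the quadratic structure only through this lemma. Their results therefore hold for any Borel, convex, lower semicontinuous integrand satisfying Assumption 2.2.

Put $\iota(x)=(1,x)\in\Re^{n+1}$ and $\kappa=\max_X|\iota(x)|$.

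**Lemma 2.2.** *There is a centered random vector $\zeta(\xi)\in\Re^{n+1}$ such that, almost surely,*
$$h_0(x,\xi):=f(x,\xi)-\nu^*-\zeta(\xi)^T\iota(x)$$
*vanishes for all $x\in S^*$. It is square integrable if and only if $\theta(x,\cdot)\in L^2(P)$ for all $x\in S^*$.*

*Proof.* Choose affinely independent points $x_0,\dots,x_d\in S^*$ spanning the affine hull of $S^*$, and let $x_c$ be their barycenter. Define $\zeta$ by requiring that $h_0(x_j,\xi)=0$ for all $j$ and that the vector of its last $n$ coordinates be parallel to this hull. Then $\zeta$ is a linear function of the centered variables $f(x_j,\xi)-\nu^*$.

For a fixed convex combination of points of $S^*$, both sides of the convexity inequality for $h_0$ have mean zero. It is therefore an equality almost surely. Hence $h_0(x,\xi)=0$ almost surely for each $x$ in the simplex with vertices $x_j$. The same follows for each $x\in S^*$, since $(1-t)x_c+tx$ lies in the simplex for some $t>0$.

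Apply this to a countable dense subset of $S^*$ containing $x_c$. By lower semicontinuity, almost surely $h_0\le0$ on $S^*$, with equality at the relative interior point $x_c$. A convex function with this property vanishes on $S^*$. The last assertion is now clear. □

**Definition 2.1.** *A Borel function $h(x,\xi)\in\Re\cup\{+\infty\}$ is a normalized integrand if it is convex and lower semicontinuous in $x\in X$, if $\min_X\mathbb Eh(x,\xi)=0$, and if $\beta_h=\sup_Xh(x,\cdot)_-$ belongs to $L^2(P)$.*

Let $H_s$ be the set of measurable functions $\eta(\xi)\in[0,1]$ with $\|\eta\|_2\le s$. For a normalized integrand $h$ define

$$\omega_h(s)=-\inf_{x\in X}\ \inf_{\eta\in H_s}\mathbb E[(1-\eta)h(x,\xi)],\qquad D_N(h)=-\min_{x\in X}P_Nh(x,\cdot).\tag{2.1}$$

The function $\omega_h$ is nondecreasing, and $0\le\omega_h\le\mathbb E\beta_h$. We write $\omega$ for the modulus of $f-\nu^*$. If $\zeta\in L^2$, then $h_0$ is also a normalized integrand, and we write $\omega_0$ for its modulus. In that case

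$$|\omega(s)-\omega_0(s)|\le\kappa\|\zeta\|_2\,s.\tag{2.2}$$

All asymptotic statements about moduli refer to $s\downarrow0$.

Let $X_r=\{x\in X:\operatorname{dist}(x,S^*)\le r\}$ and $\beta_r=\sup_{X_r}h_0(x,\cdot)_-$.

**Lemma 2.3.** *Let $\zeta\in L^2$. Then $\|\beta_r\|_2\to0$ as $r\downarrow0$. For each $r>0$ there is $\gamma>0$ such that, almost surely for all large $N$, $P_Nh_0(x,\cdot)\ge\gamma$ on $X\setminus X_r$.*

*Proof.* Lemma 2.2, compactness and lower semicontinuity give $\beta_r\downarrow0$ pointwise. Dominated convergence proves the first claim.

By monotone convergence, each $x\notin S^*$ has a neighborhood $O$ in $X$ with $\mathbb E\inf_Oh_0>0$. Cover the compact set $\{x\in X:\operatorname{dist}(x,S^*)\ge r\}$ by finitely many such neighborhoods and apply the strong law of large numbers. □

We shall also need a standard consequence of Helly's theorem.

**Lemma 2.4.** *Let $C_1,\dots,C_p\subset\Re^n$, $p\ge n$, be closed convex sets with nonempty intersection, and let $x$ be the least-norm point of this intersection. Then $x$ is the least-norm point of the intersection of some $n$ of the sets.*

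*Proof.* The case $x=0$ is trivial. Otherwise add the open ball $\{v:|v|<|x|\}$ to the family. By Helly's theorem, some $n+1$ members of the enlarged family have empty intersection. The ball must be one of them, and the other $n$ have the required property. □

## 3 Rate of convergence of the optimal value

We use Feige's inequality in the following rescaled form.

**Lemma 3.1.** [8, Theorem 1] *If $Y_1,\dots,Y_p$ are independent nonnegative random variables with $\mathbb EY_i\le\mu$ for all $i$, then*
$$\mathbb P\Big(\sum_iY_i\le\sum_i\mathbb EY_i+\mu\Big)\ge\frac1{13}.$$

For $U(\xi)\in[0,\infty]$ put $\mathbb E_s[U]=\inf_{\eta\in H_s}\mathbb E[(1-\eta)U]$. The next lemma is a truncated version of the lower tail bound for nonnegative sums [14].

**Lemma 3.2.** *Let $s>0$ and $0\le t<\mathbb E_s[U]$. Let $\Pi$ be a Poisson variable with mean $\lambda$, independent of $\xi^1,\xi^2,\dots$. Then*
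$$\mathbb P\Big(\sum_{i\le\Pi}U(\xi^i)\le\lambda t\Big)\le e^{-\lambda s^2/2},\qquad \mathbb P(P_NU\le t)\le2e^{-Ns^2/2}.$$

*Proof.* If $P(U=\infty)\ge s^2$, the Poisson sum is finite with probability at most $e^{-\lambda s^2}$. So suppose $P(U=\infty)<s^2$. We have $P(U>0)>s^2$, since otherwise $\mathbb E_s[U]=0$. By continuity there is $\tau>0$ such that $\eta=\min\{1,\tau U\}$ has $\|\eta\|_2=s$.

Since $\tau(1-\eta)U=\eta(1-\eta)$, we get $\tau t\le\mathbb E\eta-s^2$. Also $1-e^{-\tau U}\ge\eta-\eta^2/2$. By Markov's inequality, the first probability is at most
$$\exp\big(\lambda\tau t-\lambda\mathbb E(1-e^{-\tau U})\big)\le e^{-\lambda s^2/2}.$$
The second bound follows by taking $\lambda=N$, because $U\ge0$ and $\mathbb P(\Pi\le N)\ge1/2$. □

Convexity lets us pass from a fixed decision to the optimal value without losing a logarithm.

**Proposition 3.1.** *Let $u(x,\xi)\in[0,\infty]$ be Borel, and convex and lower semicontinuous in $x\in X$. For all $N\ge1$ and $s>0$,*
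$$\mathbb P\Big(\min_XP_Nu(x,\cdot)<\inf_X\mathbb E_s[u(x,\cdot)]\Big)\le\exp(15n-Ns^2/112).$$

*Proof.* It suffices to prove this bound for $\mathbb P(\min_XP_Nu\le t)$ whenever $0\le t<\inf_X\mathbb E_s[u(x,\cdot)]$.

Let $\Pi$ be an independent Poisson variable with mean $N$, and let $k=56n$. Assign each index $i\le\Pi$ independently and uniformly to one of $k$ blocks. Let $\Sigma_j(x)$ be the sum of $u(x,\xi^i)$ over block $j$, and put
$$C_j=\{x\in X:\Sigma_j(x)\le Nt/k\}.$$
These are independent compact convex sets. Lemma 3.2 gives
$$\mathbb P(x\in C_j)\le e^{-Ns^2/(2k)}\qquad\text{for every }x\in X.\tag{3.1}$$

Let $E$ be the event that $\sum_j\Sigma_j(x)\le Nt$ for some $x$. Let $E'$ be the event that some $2n$ of the sets $C_j$ have a common point. As in Lemma 3.2, $\mathbb P(\min_XP_Nu\le t)\le2\mathbb P(E)$.

We first compare $E$ with $E'$. Condition on $\Pi$ and the scenarios, but not on their assignment to blocks. Suppose that $E$ holds and fix a witness $x$. A given block misses an index with the largest value $u_{\max}$ of $u(x,\xi^i)$ with probability $1-1/k$. Apply Lemma 3.1, with $\mu=u_{\max}/k$, to the contributions of the other indices to that block. It follows that $x\in C_j$ with conditional probability at least $(1-1/k)/13\ge1/14$. This bound is trivial if $\Pi=0$.

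The number of sets containing $x$ is at most $56n$ and has conditional mean at least $4n$. It is therefore at least $2n$ with conditional probability at least $1/28$. Hence $\mathbb P(E)\le28\,\mathbb P(E')$.

On $E'$, Lemma 2.4 gives disjoint sets $I,J$ of $n$ blocks each such that the least-norm point of $\bigcap_{i\in I}C_i$ lies in $C_j$ for all $j\in J$. For fixed $I$ and $J$, this point is independent of the blocks in $J$. By (3.1),
$$\mathbb P(E')\le\binom kn^2e^{-Ns^2/112}\le(56e)^{2n}e^{-Ns^2/112}.$$
Finally, $56(56e)^{2n}\le e^{15n}$. □

**Theorem 3.1.** *For every normalized integrand $h$, every $N\ge1$ and $0<s\le1/2$,*
$$\mathbb P\big(D_N(h)>\omega_h(s)+2s\|\beta_h\|_2\big)\le e^{15n-Ns^2/112}+\frac1{Ns^2},\tag{3.2}$$
$$\mathbb P\big(D_N(h)\ge\omega_h(s)-10N^{-1/2}\|\beta_h\|_2\big)\ge\frac{e^{-4Ns^2}}{500}.\tag{3.3}$$

*Proof.* Put $u=h+\beta_h\ge0$. By the Cauchy–Schwarz inequality,
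$$\inf_X\mathbb E_s[u(x,\cdot)]\ge\mathbb E\beta_h-\omega_h(s)-s\|\beta_h\|_2.$$
Also $D_N(h)=P_N\beta_h-\min_XP_Nu$. Proposition 3.1 and Chebyshev's inequality for $P_N\beta_h$ give (3.2).

For (3.3), take $x\in X$, $\eta\in H_s$ and $a\ge0$ with $\mathbb E[(1-\eta)h(x,\xi)]\le-a$. Define a law $Q$ by $dQ/dP=(1-\eta)/(1-\mathbb E\eta)$. Then
$$Q\le2P,\qquad \mathbb E(dQ/dP)^2\le1+4s^2,\qquad \mathbb E_Qh(x,\xi)\le-a.$$
In particular $\mathbb E_Qu(x,\xi)\le2\|\beta_h\|_2$. Lemma 3.1 and Chebyshev's inequality give
$$Q^N\big(P_Nu(x,\cdot)\le\mathbb E_Qu(x,\xi)+2N^{-1}\|\beta_h\|_2\big)\ge\tfrac1{13},$$
$$Q^N\big(P_N\beta_h<\mathbb E_Q\beta_h-8N^{-1/2}\|\beta_h\|_2\big)\le\tfrac1{32}.$$
So the event $E_a=\{D_N(h)\ge a-10N^{-1/2}\|\beta_h\|_2\}$ satisfies $Q^N(E_a)\ge1/22$. By the Cauchy–Schwarz inequality, $Q^N(E_a)^2\le(1+4s^2)^N\mathbb P(E_a)$. Let $a\uparrow\omega_h(s)$, or take $a=0$ if $\omega_h(s)=0$. □

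**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\alpha\le1/2$. Then*
$$\widehat\nu_N-\nu^*=O_p(N^{-\alpha})\quad\Longleftrightarrow\quad\omega(s)=O(s^{2\alpha}).$$
*If these conditions hold with $\alpha=1/2$, then $\zeta\in L^2$.*

*Proof.* For $h=f-\nu^*$ we have $D_N(h)=\nu^*-\widehat\nu_N$. If the error is $O_p(N^{-\alpha})$, then (3.3) with $s=N^{-1/2}$ gives $\omega(N^{-1/2})=O(N^{-\alpha})$. By monotonicity, $\omega(s)=O(s^{2\alpha})$.

Conversely, assume this bound on $\omega$. Inequality (3.2) with $s=KN^{-1/2}$ and $K$ large gives $(\nu^*-\widehat\nu_N)_+=O_p(N^{-\alpha})$.

For the other side, fix $x\in S^*$ and put $U=h(x,\cdot)$. Then $\widehat\nu_N-\nu^*\le P_NU$, $\mathbb EU=0$, and
$$\mathbb E[\eta U]\le\omega(s)\qquad\text{for all }\eta\in H_s.\tag{3.4}$$
Let $s=N^{-1/2}$. If $P(U>0)>s^2$, choose $\eta=\min\{1,\tau U_+\}$ with $\|\eta\|_2=s$. Then $s^2/\tau\le\mathbb E[\eta U]\le\omega(s)$, so
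$$\|(1-\eta)U_+\|_2\le s/\tau\le\omega(s)/s.$$
Otherwise choose $\eta=1_{\{U>0\}}$, for which $(1-\eta)U_+=0$. In both cases, centering the three terms of $U=\eta U_++(1-\eta)U_+-U_-$ gives
$$\mathbb E|P_NU|\le3\omega(s)+s\|\beta_h\|_2=O(N^{-\alpha}).$$

Finally, let $\omega(s)=O(s)$ and put $U'=\min\{U_+,K\}$. If $\|U'\|_2>0$, then $\eta=sU'/\|U'\|_2$ belongs to $H_s$ for small $s$. By (3.4), $\|U'\|_2\le\limsup_{s\downarrow0}\omega(s)/s$. Letting $K\to\infty$ shows that $U\in L^2$. □

**Remark 3.1.** Convexity of $g$ cannot be dropped. Let $X$ be the disc of radius 2 about the origin of $\Re^2$. Let the second stage have zero cost and the single constraint $v^Tx\le1$, where $v$ is uniform on the unit circle. Let $p(x)$ be the probability of violating it, and put $g=-\sqrt p$. Then $\nu^*=0$ and $\omega(s)\le s$. But the largest gap between the sampled points admits a feasible $x$ with $p(x)$ of order $(\log N)/N$. Hence $N^{1/2}\widehat\nu_N\to-\infty$ in probability.

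## 4 Asymptotic distribution of the SAA optimal value

Put $\Delta_N=N^{1/2}(\widehat\nu_N-\nu^*)$. When $\zeta\in L^2$, let $Z$ be a centered Gaussian vector with the covariance of $\zeta$, independent of the sample, and put $V(x)=Z^T\iota(x)$. By Lemma 2.2, $V$ has the covariances of $\theta(x,\xi)$ on $S^*$. Define

$$Z_N=N^{1/2}P_N\zeta,\qquad R_N(z)=\min_{x\in X}\big\{z^T\iota(x)+N^{1/2}P_Nh_0(x,\cdot)\big\}.$$

The function $R_N$ is finite, concave and $\kappa$-Lipschitz, and

$$\Delta_N=R_N(Z_N).\tag{4.1}$$

Although $R_N$ and $Z_N$ are computed from the same sample, we shall show that they are asymptotically independent. The reason is that changing $O(N^{1/2})$ scenarios can shift $Z_N$ by a constant, while it hardly affects $R_N$.

Fix $z$. For a finite list $\mathcal D$ of scenarios let

$$\rho_N(\mathcal D)=\min_{x\in X}\Big\{z^T\iota(x)+N^{-1/2}\sum_{\xi\in\mathcal D}h_0(x,\xi)\Big\}.$$

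**Lemma 4.1.** *Let $\zeta\in L^2$, let $Q\le2P$ be a probability law, and let $0\le M_N\le KN^{1/2}$ be integers. Let $\mathcal D$ and $\mathcal D'$ be independent i.i.d. samples of sizes $N-M_N$ from $P$ and $M_N$ from $Q$, respectively. Then $\rho_N(\mathcal D\cup\mathcal D')-\rho_N(\mathcal D)\to0$ in probability.*

*Proof.* Fix $r>0$. Both minima are at most $\kappa|z|$, as is seen by taking $x\in S^*$. Moreover $\sum_{\mathcal D'}\beta_{h_0}=O_p(N^{1/2})$. By Lemma 2.3, both minima are attained in $X_r$ with probability tending to one. On that event,
$$\rho_N(\mathcal D\cup\mathcal D')-\rho_N(\mathcal D)\ge-N^{-1/2}\sum_{\mathcal D'}\beta_r.$$
The right side has mean absolute value at most $2K\mathbb E\beta_r$, which tends to zero with $r$. This proves the lower estimate.

For the upper estimate, put $N'=N-M_N$ and $u=h_0+\beta_r$, so that $u\ge0$ on $X_r$. Fix $t>\mathbb E\beta_r$. Let $\hat x\in X_r$ attain $\rho_N(\mathcal D)$, where $\mathcal D=(\xi^1,\dots,\xi^{N'})$. Then $\sum_{\mathcal D}h_0(\hat x,\cdot)\le2\kappa|z|N^{1/2}$.

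Round $z^T\iota(\hat x)$ and the numbers $u(\hat x,\xi^i)$ up to the nearest multiples $t_0$ and $t_i$ of $1/N$. By the law of large numbers, $\sum_{i\ge1}t_i\le(N'-n)t$ with probability tending to one. Let $\tilde x$ be the least-norm point of the intersection of the sets
$$C_i=\{x\in X_r:\ z^T\iota(x)\le t_0,\ u(x,\xi^i)\le t_i\},\qquad i=1,\dots,N',$$
all of which contain $\hat x$. It satisfies
$$z^T\iota(\tilde x)+N^{-1/2}\sum_{\mathcal D}h_0(\tilde x,\cdot)\le\rho_N(\mathcal D)+2N^{-1/2},\qquad \sum_{\mathcal D}u(\tilde x,\cdot)\le(N'-n)t.\tag{4.2}$$

By Lemma 2.4, $\tilde x$ is one of $O(N^{3n+1})$ candidates. Each candidate is specified by $n$ indices and by grid values $|t_0|\le\kappa|z|+1$ and $0\le t_i\le Nt$ for those indices. It depends only on the $n$ corresponding scenarios.

Put $s=N^{-1/3}$. Let $\mathcal X_N$ be the deterministic Borel set of those $x\in X_r$ for which
$$\mathbb P\big(P_{N'-n}u(x,\cdot)\le t\big)>2e^{-(N'-n)s^2/2}.$$
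By Lemma 3.2, $\mathbb E_s[u(x,\cdot)]\le t$ on $\mathcal X_N$. Conditioning on its $n$ scenarios shows that a given candidate satisfies (4.2) and lies outside $\mathcal X_N$ with probability at most $2e^{-(N'-n)s^2/2}$. By a union bound, with probability tending to one there is a candidate in $\mathcal X_N$ satisfying (4.2). From now on $\tilde x$ denotes the first such candidate in a fixed enumeration.

Condition on $\mathcal D$, and choose $\eta\in H_s$ with $\mathbb E[(1-\eta)u(\tilde x,\xi)]\le2t$. Then
$$Q(\eta>1/2)\le8s^2,\qquad \mathbb E_Q[u(\tilde x,\xi);\ \eta\le1/2]\le8t.$$
Consequently, for $\varepsilon>0$,
$$\mathbb P\Big(N^{-1/2}\sum_{\mathcal D'}u(\tilde x,\cdot)>\varepsilon\ \Big|\ \mathcal D\Big)\le8KN^{-1/6}+8Kt/\varepsilon.$$
Use $\tilde x$ as a feasible point for $\rho_N(\mathcal D\cup\mathcal D')$, and recall that $h_0\le u$. The upper estimate follows by letting first $N\to\infty$, then $t\downarrow\mathbb E\beta_r$, and then $r\downarrow0$. □

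The sequence $M_N$ was arbitrary, so the convergence is uniform over $M_N\le KN^{1/2}$. The lemma therefore also holds for an independent random size $M_N=O_p(N^{1/2})$.

**Proposition 4.1.** *If $\zeta\in L^2$, then $\mathbb E\psi(\Delta_N)-\mathbb E\psi(R_N(Z))\to0$ for every bounded Lipschitz function $\psi$.*

*Proof.* Fix $z$ and put $Y_N=\psi(R_N(z))$. Let $\varphi(\xi)$ be centered with $|\varphi|\le K$. For large $N$ we have the mixture representation
$$(1+N^{-1/2}\varphi)P=(1-KN^{-1/2})P+KN^{-1/2}Q,\qquad Q=(1+\varphi/K)P\le2P.$$
Up to order, a sample of size $N$ from this law consists of a binomial number $M_N=O_p(N^{1/2})$ of draws from $Q$ and $N-M_N$ draws from $P$. Replacing $Q$ by $P$ produces a sample from $P$. Two applications of Lemma 4.1 give
$$\mathbb E[Y_NL_N]-\mathbb EY_N\to0,\qquad L_N=\prod_{i=1}^N\big(1+N^{-1/2}\varphi(\xi^i)\big).\tag{4.3}$$
Here $\mathbb EL_N^2\le e^{K^2}$ and $\log L_N=N^{1/2}P_N\varphi-\frac12\mathbb E\varphi^2+o_p(1)$.

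Let $\zeta'(\xi)$ be a bounded centered vector, and let $(Y,Z')$ be a subsequential limit in distribution of $(Y_N,N^{1/2}P_N\zeta')$. Take $\varphi=a^T\zeta'$ in (4.3). By uniform integrability,
$$\mathbb E[Ye^{a^TZ'}]=\mathbb EY\cdot\mathbb Ee^{a^TZ'}\qquad\text{for all }a.$$
Uniqueness of Laplace transforms gives $\mathbb E[Y\mid Z']=\mathbb EY$. Hence $\operatorname{Cov}(Y_N,\chi(N^{1/2}P_N\zeta'))\to0$ for every bounded Lipschitz function $\chi$.

The quantity $\mathbb E|Z_N-N^{1/2}P_N\zeta'|^2=\|\zeta-\zeta'\|_2^2$ can be made arbitrarily small, and $Z_N\xrightarrow{d}Z$. Therefore
$$\mathbb E[\psi(R_N(z))\chi(Z_N)]-\mathbb E[\psi(R_N(z))\chi(Z)]\to0.\tag{4.4}$$

Given $\varepsilon>0$, choose finitely many nonnegative Lipschitz functions $\chi_j$, each supported within distance $\varepsilon$ of a point $z_j$, whose sum is at most one everywhere and equals one on $\{|z|\le1/\varepsilon\}$. Then
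$$\Big|\psi(R_N(z))-\sum_j\psi(R_N(z_j))\chi_j(z)\Big|\le\operatorname{Lip}(\psi)\kappa\varepsilon+\sup|\psi|\cdot1_{\{|z|>1/\varepsilon\}}.$$
Insert $Z_N$ and $Z$, use (4.1) and (4.4), and let $\varepsilon\downarrow0$. □

We can now prove the main theorem.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *The sequence $\Delta_N$ is tight if and only if $\omega(s)=O(s)$. In that case $\zeta\in L^2$.*

(b) *Let $\zeta\in L^2$. Every limit in distribution of a subsequence of $\Delta_N$ has the law of*
$$\min_{x\in S^*}\{V(x)-T(x)\},\tag{4.5}$$
*where $T$ is independent of $V$ and has bounded, nonnegative, concave, upper semicontinuous paths on $S^*$. Along a further subsequence, $N^{1/2}D_N(h_0)\xrightarrow{d}\max_{S^*}T$.*

(c) *Let $\zeta\in L^2$. Then (1.3) holds if and only if $\omega_0(s)=o(s)$.*

(d) *Let $S^*=\{\bar x\}$. If $\Delta_N$ converges to a normal law, possibly degenerate, then $\theta(\bar x,\cdot)\in L^2$ and this law is $\mathcal N(0,\operatorname{Var}\theta(\bar x,\xi))$.*

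*Proof.* Part (a) is contained in Theorem 3.2. Put
$$T_N=-R_N(0)=N^{1/2}D_N(h_0)\ge0,\qquad R_*(z)=\min_{x\in S^*}z^T\iota(x).$$

(b) Since $|\Delta_N+T_N|\le\kappa|Z_N|$, the variables $T_N$ are tight along the subsequence. By the Arzelà–Ascoli theorem, the functions $R_N$ are tight for locally uniform convergence. Pass to a further subsequence along which $R_N\xrightarrow{d}R$, and take $R$ independent of $Z$. By Proposition 4.1, $\Delta_N\xrightarrow{d}R(Z)$.

We have $R_N\le R_*$, because $h_0$ vanishes on $S^*$. For fixed $z$ and $r$, Lemma 2.3 shows that $R_N(z)$ is attained in $X_r$ with probability tending to one. On that event $R_N(z)\ge R_*(z)-r|z|+R_N(0)$. Thus, almost surely, $R$ is a finite concave function with
$$R_*(z)+R(0)\le R(z)\le R_*(z),\qquad R(z+(a,0))=R(z)+a\quad(a\in\Re).$$

Define $T(x)=\inf_z\{z^T\iota(x)-R(z)\}$. This function is concave and upper semicontinuous, and $0\le T\le-R(0)$ on $S^*$. By separation and the lower bound on $R$, we have $T=-\infty$ outside $S^*$. The Fenchel–Moreau theorem gives
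$$R(z)=\min_{x\in S^*}\{z^T\iota(x)-T(x)\}.$$
Taking $z=Z$ gives (4.5), and taking $z=0$ gives $\max T=-R(0)$.

(c) We first prove two implications:
$$\omega_0(s)=o(s)\ \Longrightarrow\ T_N\xrightarrow{p}0,\qquad\quad T_N\xrightarrow{p}a\in\Re\ \Longrightarrow\ \omega_0(s)=o(s).\tag{4.6}$$

For the first, restrict $h_0$ to $X_r$. This does not increase its modulus, and by Lemma 2.3 it leaves $T_N$ unchanged with probability tending to one. Inequality (3.2) with $s=KN^{-1/2}$ gives, for $\varepsilon>0$,
$$\limsup_N\mathbb P(T_N>\varepsilon+2K\|\beta_r\|_2)\le e^{15n-K^2/112}+K^{-2}.$$
Let $r\downarrow0$ and then $K\to\infty$.

For the second, (3.3) with $s=KN^{-1/2}$ gives
$$\limsup_NN^{1/2}\omega_0(KN^{-1/2})\le a+10\|\beta_{h_0}\|_2.$$
By monotonicity, $\limsup_{s\downarrow0}\omega_0(s)/s\le(a+10\|\beta_{h_0}\|_2)/K$ for every $K>0$. This proves (4.6).

If $\omega_0(s)=o(s)$, then $T_N\to0$ in probability. So $\Delta_N$ is tight and $T=0$ in every limit (4.5), which gives (1.3).

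Conversely, let (1.3) hold. In each representation obtained in (b), the two sides of $\min(V-T)\le\min V$ have the same law, so they are equal almost surely. Therefore $\max T\le2\varepsilon$ almost surely on the event $\{\max_{S^*}|V|\le\varepsilon\}$. This event has positive probability and is independent of $T$. Hence $T=0$. It follows that $T_N\to0$ in probability, and (4.6) applies.

(d) By (a), $\zeta\in L^2$. By (b), the limit is a difference $V(\bar x)-T(\bar x)$ of independent variables. Cramér's theorem [9, Section XV.8] states that independent summands of a normal variable are normal, possibly degenerate. Being nonnegative, $T(\bar x)$ is therefore a constant, namely minus the mean of the limit. So the whole sequence $T_N$ converges in probability to this constant. By (4.6), the constant is zero. □

When infeasibility is the only irregularity, the moduli reduce to the value of a chance constrained problem. For $0<\varepsilon\le1/2$ put

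$$p(x)=P(\theta(x,\xi)=\infty),\qquad \nu_\varepsilon=\inf\big\{\mathbb E[f(x,\xi)\mid f(x,\xi)<\infty]:\ x\in X,\ p(x)\le\varepsilon\big\}.$$

**Corollary 4.1.** *In addition to Assumptions 2.1 and 2.2, suppose that there is $\bar\beta\in L^2(P)$ with $|\theta(x,\xi)|\le\bar\beta(\xi)$ whenever $x\in X$ and $\theta(x,\xi)<\infty$. Then*
$$\omega_0(s)=\nu^*-\nu_{s^2}+o(s).$$
*Consequently, for $0<\alpha\le1/2$, the error is $O_p(N^{-\alpha})$ if and only if $\nu^*-\nu_\varepsilon=O(\varepsilon^\alpha)$. Moreover, (1.3) holds if and only if $\nu^*-\nu_\varepsilon=o(\varepsilon^{1/2})$.*

*Proof.* Here $\zeta\in L^2$. Let $I_x$ be the indicator of $\{f(x,\xi)<\infty\}$. Uniformly over $x$ with $p(x)\le s^2$,
$$\begin{aligned}\mathbb E[I_xh_0(x,\xi)]&=(1-p(x))\big(\mathbb E[f(x,\xi)\mid I_x=1]-\nu^*\big)+\mathbb E[(1-I_x)\zeta^T\iota(x)]\\&=\mathbb E[f(x,\xi)\mid I_x=1]-\nu^*+o(s).\end{aligned}$$
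The choice $\eta=1-I_x$ proves the lower bound on $\omega_0$.

For the upper bound it suffices to consider $x\in X$ and $\eta\in H_s$ with $\mathbb E[(1-\eta)h_0(x,\xi)]\le0$. For such a pair $\eta\ge1-I_x$ almost surely. Hence $p(x)\le s^2$ and
$$-\mathbb E[(1-\eta)h_0(x,\xi)]\le-\mathbb E[I_xh_0(x,\xi)]+s\|I_xh_0(x,\cdot)\|_2.$$
It remains to show that the last norm tends to zero along any sequence of such pairs $(x_j,\eta_j)$ with $s_j\to0$.

Passing to a subsequence, assume that $x_j\to x$ and $\eta_j\to0$ almost surely. Fatou's lemma gives $x\in S^*$. By Lemma 2.3, $\mathbb Eh_0(x_j,\xi)_-\to0$, and hence $\mathbb E[(1-\eta_j)h_0(x_j,\xi)_+]\to0$. So $h_0(x_j,\xi)\to0$ in probability, and dominated convergence applies.

The consequences follow from (2.2) and Theorems 3.2 and 4.1. □

Under relatively complete recourse $\nu_\varepsilon=\nu^*$, so the corollary contains (1.3) for convex integrands with a square integrable envelope.

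**Remark 4.1.** The term $T$ does occur, even with bounded data. Let $X=[0,2]$, $g(x)=x$ and
$$\theta(x,\xi)=\inf\{y^2/2:\ y\ge b_1,\ x\ge b_2\}.$$
Let $b_1$ be uniform on $[0,1]$ and let $P(b_2>1-t)=t^a$ for $0\le t\le1$, with $a>0$ and any dependence between $b_1$ and $b_2$. Then $S^*=\{1\}$ and $D_N(h_0)=1-\max_ib_2^i$.

If $a<2$, then $\Delta_N\xrightarrow{d}V\sim\mathcal N(0,1/45)$. If $a=2$, then $\Delta_N\xrightarrow{d}V-T$, where $T$ is independent of $V$ and $\mathbb P(T>t)=e^{-t^2}$. If $a>2$, the error has order $N^{-1/a}$.

## 5 Recourse matrices with a density

Theorem 4.1 describes limits only when the recourse cost has finite variance on $S^*$. A nearly singular recourse matrix can destroy this property even for Gaussian data. We now compute the limit in that situation. Write $\xi'=(c,G,B,b)$. We keep Assumption 2.1 and replace Assumption 2.2 by the following.

**Assumption 5.1.** *There is a random variable $\Lambda(\xi')\ge1$ with finite moments of all orders such that:*

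A1 *The matrix $G$ is positive definite, and the norms of $c,G,G^{-1},B,b$ are at most $\Lambda$.*

A2 *Given $\xi'$, the matrix $A$ has a positive continuous density on $\Re^{l\times m}$, bounded by $\Lambda(1+\|A\|)^{-lm-1}$.*

A3 *For every $x\in X$, $P(Bx\ge b)<1$.*

Condition A3 says that the recourse action $y=0$ is not always feasible. The assumption holds, for example, if $(c,A,B,b)$ is a nondegenerate Gaussian vector and $G$ is independent of it, with eigenvalues in a fixed compact subset of $(0,\infty)$.

Suppose that $l\le m$. Put $k=m-l+1$ and $M=AG^{-1/2}$. The conditional density $q(M\mid\xi')$ satisfies A2 with $\Lambda$ replaced by a constant multiple of a power of $\Lambda$. Write the singular value decomposition as
$$M=\sum_{i=1}^l\sigma_iu_iv_i^T,\qquad \sigma_1>\dots>\sigma_l=:\sigma>0.$$
Lebesgue measure on $\Re^{l\times m}$ is the image of
$$C_{l,m}\prod_i\sigma_i^{m-l}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\,d\sigma_1\cdots d\sigma_l\,du\,dv,$$
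where $C_{l,m}>0$ and $du,dv$ are the invariant probability measures on orthonormal $l$-frames in $\Re^l$ and $\Re^m$ [7].

Let $\vartheta=(\sigma_1,\dots,\sigma_{l-1},u,v,\xi')$ and $d\vartheta=d\sigma_1\cdots d\sigma_{l-1}\,du\,dv\,P(d\xi')$. We may thus generate $\xi$ from a pair $(\sigma,\vartheta)$ with law $J(\sigma,\vartheta)\,d(\sigma^k)\,d\vartheta$, where
$$J(\sigma,\vartheta)=\frac{C_{l,m}}k\,q(M\mid\xi')\prod_{i<l}\sigma_i^{m-l}\prod_{i<j\le l}(\sigma_i^2-\sigma_j^2)\,1_{\{\sigma_1>\dots>\sigma_l\}}.$$
Define
$$\mu(d\vartheta)=J(0,\vartheta)\,d\vartheta,\qquad \phi_x(\vartheta)=\tfrac12\big(w^T(b-Bx)\big)_+^2.$$
Here $w$ is whichever of $\pm u_l$ has all entries positive, and $w=0$ if neither has.

**Lemma 5.1.** *Let Assumptions 2.1 and 5.1 hold, with $l\le m$. There is a random variable $L$ with $P(L>t)=O(t^{-k/2})$ that bounds both $|\theta(\cdot,\xi)|$ and its Lipschitz constant on $X$. For finite linear combinations $Y=\sum_ja_j\theta(x_j,\xi)$ and $\Phi=\sum_ja_j\phi_{x_j}$,*
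$$\lim_{t\to\infty}t^{k/2}P(\pm Y>t)=\int\Phi_\pm^{k/2}\,d\mu<\infty.\tag{5.1}$$
*Moreover $\int\phi_x^{k/2}d\mu>0$ for every $x\in X$.*

*Proof.* Put $\hat c=G^{-1/2}c$, $r=b-Bx$ and $\mathcal F_r=\{y:My\ge r\}$. Completing the square gives
$$\theta(x,\xi)=\tfrac12\operatorname{dist}(-\hat c,\mathcal F_r)^2-\tfrac12|\hat c|^2.$$
Since $M$ has full row rank, $\mathcal F_r$ is a translate of $\mathcal F_{r'}$ by a vector of length at most $|r-r'|/\sigma$. Also $0\in\mathcal F_0$. So we can take $L=C\Lambda^3(1+\sigma^{-2})$, where $C$ denotes a deterministic constant that may change from line to line.

By duality,
$$\operatorname{dist}(0,\mathcal F_r)=\max_{\lambda\ge0,\ |\lambda|=1}\frac{(\lambda^Tr)_+}{|M^T\lambda|}.$$
Fix $\vartheta$ such that $u_l$ has no zero entry, and let $\sigma\downarrow0$. On the unit sphere $|M^T\lambda|\ge\sigma$, with equality at $\pm u_l$. Outside any neighborhood of these two points, $|M^T\lambda|$ stays bounded away from zero. Thus $\sigma\operatorname{dist}(0,\mathcal F_r)\to(w^Tr)_+$. Replacing $0$ by $-\hat c$ changes the distance by at most $|\hat c|$, so
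$$\sigma^2\theta(x,\xi)\to\phi_x(\vartheta).\tag{5.2}$$

Next, $J(\sigma,\vartheta)\to J(0,\vartheta)$. For $l\ge2$,
$$\sup_\sigma J(\sigma,\vartheta)\le C\Lambda^C(1+\sigma_1)^{-lm-1}\sigma_1^{(l-1)m}\,1_{\{\sigma_1>\dots>\sigma_{l-1}>0\}},$$
and for $l=1$ the bound is $C\Lambda^C$. Since $l\le m$, these bounds are $d\vartheta$-integrable, even after multiplication by any power of $\Lambda$.

Substituting $\sigma=\tau t^{-1/2}$ gives
$$t^{k/2}P(Y>t)=\iint1_{\{Y>t\}}\,J(\tau t^{-1/2},\vartheta)\,d(\tau^k)\,d\vartheta.$$
We have $|Y|\le C\Lambda^3(1+\sigma^{-2})$. The event $\{C\Lambda^3>t/2\}$ has probability $o(t^{-k/2})$, and outside it $Y>t$ forces $\tau^2\le2C\Lambda^3$. By (5.2), $Y/t\to\Phi/\tau^2$. Dominated convergence proves (5.1) for $Y$, and likewise for $-Y$. The same domination gives the tail bound for $L$.

By A3, $r$ has a positive entry with positive probability. For such $r$, the positive unit vectors $w$ with $w^Tr>0$ form a nonempty open subset of the sphere. Since $q>0$, the last assertion follows. □

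We recall two classical limit theorems.

**Lemma 5.2.** [9, Section XVII.5] *Let $Y,Y_1,Y_2,\dots$ be i.i.d.*

(i) *If $t^{3/2}\mathbb P(\pm Y>t)\to C_\pm<\infty$, then $N^{-2/3}\sum_{j\le N}(Y_j-\mathbb EY)$ converges in distribution to the centered $3/2$-stable variable $W$ with characteristic function*
$$\mathbb Ee^{iaW}=\exp\big(-\sqrt{2\pi}\,|a|^{3/2}[C_++C_-+i(C_+-C_-)\operatorname{sgn}a]\big).$$

(ii) *If $t^2\mathbb P(|Y|>t)\to C<\infty$, then $(N\log N)^{-1/2}\sum_{j\le N}(Y_j-\mathbb EY)\xrightarrow{d}\mathcal N(0,C)$.*

When the tail constants vanish, the limits are zero, by truncation and Chebyshev's inequality.

**Theorem 5.1.** *Let Assumptions 2.1 and 5.1 hold.*

(a) *If $m\le l+1$, then $\nu^*=+\infty$.*

(b) *If $m=l+2$, then*
$$N^{1/3}(\widehat\nu_N-\nu^*)\xrightarrow{d}\min_{x\in S^*}W(x).$$
*Here $W$ is a continuous $3/2$-stable process such that, with $\Phi=\sum_ja_j\phi_{x_j}$,*
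$$\mathbb E\exp\Big(i\sum_ja_jW(x_j)\Big)=\exp\Big(-\sqrt{2\pi}\int|\Phi|^{3/2}(1+i\operatorname{sgn}\Phi)\,d\mu\Big).$$

(c) *If $m=l+3$, then*
$$(N/\log N)^{1/2}(\widehat\nu_N-\nu^*)\xrightarrow{d}\min_{x\in S^*}W(x),$$
*where $W$ is a continuous centered Gaussian process with covariance $\int\phi_x\phi_{x'}\,d\mu$.*

(d) *If $m\ge l+4$, then (1.3) holds.*

*In cases (b) and (c), every $W(x)$ is nondegenerate and $N^{1/2}(\widehat\nu_N-\nu^*)$ is not tight.*

*Proof.* In all cases $\theta\ge-\Lambda^3/2$, so the expectations are well defined.

(a) If $l\le m\le l+1$, then $k\le2$, and Lemma 5.1 gives $\mathbb E\theta(x,\xi)=\infty$ for every $x$.

If $l>m$, fix $x$ and a value of $\xi'$ for which $r=b-Bx$ has a positive entry, say $r_1$. Consider the matrices whose rows $A_2,\dots,A_{m+1}$ are linearly independent and satisfy
$$A_1=-\sum_{j=2}^{m+1}\lambda_jA_j\quad\text{with}\quad\lambda_j>0,\qquad r_1+\sum_{j=2}^{m+1}\lambda_jr_j>0.$$
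They form a nonempty open set, on which $Ay\ge r$ has no solution. By A2 and A3, $\theta(x,\xi)=\infty$ with positive probability.

(d) Here $k\ge5$, so $L\in L^2$ and the recourse function is finite. Corollary 4.1 applies with $\nu_\varepsilon=\nu^*$.

(b), (c) Put $\varepsilon_N=N^{-1/3}$ if $k=3$ and $\varepsilon_N=(N^{-1}\log N)^{1/2}$ if $k=4$. Let
$$W_N(x)=\varepsilon_N^{-1}(P_N-P)\theta(x,\cdot).$$
By Lemmas 5.1 and 5.2 and Lévy's continuity theorem, the finite dimensional distributions of $W_N$ converge to those stated.

To prove tightness in $C(X)$, fix $K\ge1$ and put $t_N=KN^{2/k}$. The tail bound on $L$ gives, for $N\ge2$,
$$NP(L>t_N)\le CK^{-k/2},\qquad \mathbb E[L;L>t_N]\le C_K\varepsilon_N,\qquad \mathbb E[L^2;L\le t_N]\le C_KN\varepsilon_N^2.$$
Define $W_N'$ like $W_N$, with $\theta$ replaced by $\theta1_{\{L\le t_N\}}$. Outside an event of probability at most $CK^{-k/2}$, no sampled scenario is truncated. The difference $W_N-W_N'$ is then a deterministic $C_K$-Lipschitz function.

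Given the sample, the Rademacher symmetrization of $W_N'$ is sub-Gaussian for the metric
$$|x-x'|\,\big(P_N(L^21_{\{L\le t_N\}})/(N\varepsilon_N^2)\big)^{1/2}.$$
Symmetrization and Dudley's entropy bound [20, Lemma 2.3.1 and Corollary 2.2.8] therefore give, for $0<\delta\le1/2$,
$$\mathbb E\sup_{|x-x'|\le\delta}|W_N'(x)-W_N'(x')|\le C_K'\,\delta\sqrt{\log(1/\delta)},$$
with $C_K'$ independent of $N$. Letting $\delta\downarrow0$ and then $K\to\infty$ proves tightness. Hence $W_N\xrightarrow{d}W$ in $C(X)$.

The last step is the usual one [19, 15]. The sample objective converges uniformly in probability, so its minimizers approach $S^*$. For each $r>0$, with probability tending to one,
$$\min_{X_r}W_N\le\varepsilon_N^{-1}(\widehat\nu_N-\nu^*)\le\min_{S^*}W_N.$$
Letting $N\to\infty$ and then $r\downarrow0$ proves (b) and (c).

Nondegeneracy follows from the last assertion of Lemma 5.1. That lemma also gives $\theta(x,\cdot)\notin L^2$ when $k\le4$. So $\Delta_N$ is not tight, by Theorem 4.1(a). □

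## 6 Conclusion

For convex two stage problems with a compact first stage, a finite optimal value and a square integrable lower bound on the recourse cost, the modulus $\omega$ decides each rate $N^{-\alpha}$ with $0<\alpha\le1/2$. When the rate $N^{-1/2}$ holds, induced constraints and heavy tails enter the limit only through a nonnegative term that is independent of the Gaussian part. Under Assumption 5.1 the limit is explicit, and its type depends only on $m-l$.

Two questions remain. Theorem 4.1 gives the form of every limit at the scale $N^{-1/2}$, but it does not characterize the random functions $T$ that can occur. Also, our arguments use the lower bound in Assumption 2.2, which can fail when $G$ is nearly singular with substantial probability.
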